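\documentclass[prl,onecolumn,nofootinbib]{revtex4}
\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\finis}{\hfill$\square$\medskip}

\begin{document}

\title{Macroscopic anti-phase order from arbitrarily weak demographic noise\\ on deep trees of excitatory-inhibitory units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic patterns about a stable equilibrium are expected to shrink as $V^{-1/2}$ when the volume $V$ of each node grows. We prove that this can fail on a Cayley tree, in the symmetrically coupled excitatory-inhibitory model of Zankoc, Fanelli, Ginelli and Livi. For gain $r<4$ and any branching ratio $b\ge2$ there is an explicit coupling $D_*$, strictly below the deterministic instability, with the following property. Below $D_*$ the linear noise approximation gives the second moments uniformly in the size of the tree. Between $D_*$ and the instability the rate equations are still globally stable. Yet, apart from isolated couplings, for every large $V$ the stationary state of a deep tree carries a frozen anti-phase pattern whose amplitude is bounded below independently of $V$. The pattern covers every generation except an outer layer of thickness proportional to $\log V$, with an explicit constant. The same order arises for $r\ge4$, for generic couplings in an interval below the instability and large $b$. For $r<4$, on networks of subexponential growth with a fixed stability margin, weak noise produces no such order.
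\end{abstract}

\maketitle

Finite populations fluctuate, and their fluctuations can be organized in ways that the rate equations do not reveal. Near a stable equilibrium, the randomness of births and deaths excites quasi-cycles~\cite{mckane} and stochastic Turing patterns, in continuous space~\cite{biancalani,butler} as well as on networks~\cite{asllani}. The usual tool for describing them is the linear noise approximation (LNA)~\cite{vankampen}, which is justified for a fixed finite system as the volume $V$ tends to infinity~\cite{kurtz}. It gives the patterns an amplitude of order $V^{-1/2}$. Whether weak demographic noise can organize a large system on a macroscopic scale is a question that the LNA leaves open.

Zankoc, Fanelli, Ginelli and Livi~\cite{zankoc} raised this question for a minimal network of excitatory and inhibitory populations. From the LNA and from simulations on a ring and on a tree, they argued that endogenous noise sustains anti-phase motifs over arbitrary distances, at couplings for which the deterministic system stays uniform. Several mechanisms are known to strengthen noise-driven structures, but none of them decides the matter. Non-normal kinetics enlarges the prefactor of $V^{-1/2}$~\cite{giant}. Open flows~\cite{deissler} and directed chains~\cite{amplifier} amplify fluctuations downstream, an effect that relies on asymmetric coupling and is already visible in the LNA. Noise-induced phase transitions~\cite{vdb}, including those obtained in mean-field limits of neural networks~\cite{touboul,avitabile}, set in at a finite noise intensity.

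Here we show that at weak noise the answer depends on the geometry of the network. We work with the exact jump process, keep the gain and the coupling fixed, and let $V$ be arbitrarily large. For gain $r<4$, on rings and lattices, the LNA remains accurate however large the network is. On a deep tree there is a second threshold, below the deterministic one, beyond which noise generically creates anti-phase order of amplitude $O(1)$. This happens although the coupling is symmetric, every deterministic trajectory converges to the uniform state, and the LNA predicts fluctuations of size $V^{-1/2}$ at every node.

Two ingredients of the mechanism are classical. Fluctuations shift mean concentrations away from the solution of the rate equations~\cite{grima}. Trees are very sensitive to small coherent fields~\cite{mhz}, and they separate thresholds that coincide on lattices, as is known for the contact process~\cite{pemantle} and for the Fisher--KPP equation~\cite{hoffman}. We know of no earlier proof that these effects combine to give macroscopic order in a globally stable reaction network. The results are stated and explained first. Complete proofs follow in the appendices.

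\medskip
{\bf The model and its deterministic limit.}
Consider a finite undirected network with $\Omega$ nodes and non-negative Laplacian $L$, the degree matrix minus the adjacency matrix. Node $i$ hosts $Vx_i$ excitatory and $Vy_i$ inhibitory individuals. Put $u_i=x_i-\frac12$, $v_i=y_i-\frac12$ and $z=(u,v)$. The indices $a,c$ run over the $2\Omega$ components of $z$. As in~\cite{zankoc}, each individual dies at rate one, and individuals of type $a$ are born at rate $Vf(s_a)$, where
\begin{equation}
f(s)=\frac1{1+e^{-s}},\qquad s=Mz,\qquad M=\begin{pmatrix}-K&K-r\\ r-K&K\end{pmatrix},\qquad K=DL .
\end{equation}
The gain $r$ and the coupling $D$ are positive. With $g=f-\frac12=s/4-s^3/48+O(s^5)$ acting componentwise,
\begin{equation}\label{sde}
dz=\big(-z+g(Mz)\big)\,dt+d\cM ,
\end{equation}
where $\cM$ is a martingale. The rate equations are obtained by dropping $\cM$. The populations are dominated by independent immigration--death processes, so the chain has a unique stationary law. Probabilities $\PP$ and averages $\langle\cdot\rangle$ refer to the stationary process.

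The Jacobian at $z=0$ is $J=-1+M/4$. Each eigenvalue $\lambda$ of $K$ gives two eigenvalues $-1\pm\sqrt{\Delta(\lambda)}$ of $J$, with
\begin{equation}\label{Delta}
\Delta(\lambda)=1-\frac r8\,(K_c-\lambda),\qquad K_c=\frac r2+\frac8r .
\end{equation}
The uniform state is therefore linearly stable for $D<D_c=K_c/\|L\|$, the threshold found in~\cite{zankoc}. Norms without a subscript are Euclidean. The LNA predicts $\langle zz^{T}\rangle\simeq\sC/V$, where $\sC=\int_0^\infty e^{\tau J}e^{\tau J^T}d\tau$.

\medskip
{\bf Networks on which weak noise stays weak.}
A family of networks has subexponential growth if its balls of radius $R$ contain at most $e^{o(R)}$ nodes, uniformly over the family. Rings and finite pieces of Euclidean lattices are examples.

\smallskip
\noindent{\bf Theorem 1.} {\it Fix $0<r<4$, $D>0$ and $K_0<K_c$, and consider a family of networks with degrees at most $d$ and $\|K\|\le K_0$. There are $C,\gamma,V_0>0$, common to the whole family, such that:

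{\rm(i)} Every solution of the rate equations satisfies $\|z(t)\|\le Ce^{-\gamma t}\|z(0)\|$.

{\rm(ii)} For $V\ge V_0$ one has $\Omega^{-1}\sum_a\langle z_a^2\rangle\le C/V$.

{\rm(iii)} If the family has subexponential growth, or if $2dD<K_c$, then for $V\ge V_0$ and all $a,c$,}
\begin{equation}
\big|\langle z_az_c\rangle-\sC_{ac}/V\big|\le CV^{-2},\qquad |\sC_{ac}|\le Ce^{-\gamma\,{\rm dist}(a,c)} .
\end{equation}

In the situation of (iii), no node has a macroscopic amplitude. The extra hypothesis in (iii) cannot be removed, as we now show.

\medskip
{\bf Anti-phase order on a Cayley tree.}
Let $\mathbb T_n$ be the ball of radius $n$ in the regular tree of degree $b+1$, with $b\ge2$. The {\it height} $k(i)$ of a node is its distance from the leaves. Define
\begin{equation}\label{window}
D_*=\frac{K_c}{2(b+1)},\qquad \bar D=\frac{K_c}{(1+\sqrt b)^2}.
\end{equation}
The norm $\|L\|$ is at most $(1+\sqrt b)^2$ and tends to this value as $n\to\infty$. Thus $\bar D$ is the deterministic threshold of deep trees, and $D_*<\bar D\le D_c$ for every $n$. For $D_*<D<\bar D$ there is a unique $\theta\in(1,\sqrt b)$ with
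\begin{equation}\label{theta}
\theta+\frac b\theta=\mu,\qquad \mu:=\frac{K_c}D-b-1 .
\end{equation}
Set $k_*=2\log V/\log\theta$.

\smallskip
\noindent{\bf Theorem 2.} {\it Assume one of the following.

{\rm(I)} $0<r<4$, $b\ge2$ and $D_*<D<\bar D$, with $D$ outside an exceptional set that depends on $r,b$ and can accumulate only at $\bar D$.

{\rm(II)} $r\ge4$ and $D=\kappa/(b+1)$, where $\kappa\in(r/2,K_c)$ lies outside a finite set depending on $r$, and $b\ge b_0(r,\kappa)$. In this case too $D_*<D<\bar D$.

Then on every $\mathbb T_n$ all solutions of the rate equations converge to $z=0$, at an exponential rate independent of $n$. Nevertheless, there are $\delta_0>0$ and a sign $\varsigma$, depending only on $r,b,D$, with the following property. For every $\beta>0$, all $V\ge V_0(r,b,D,\beta)$, all $n\ge2k_*$ and every node $i$ of $\mathbb T_n$,}
\begin{align}
\PP\big(\varsigma(-1)^{k(i)}(x_i-y_i)\ge\delta_0\big)&\ge1-e^{-V^{1/200}}&&\text{if }k(i)\ge(1+\beta)k_*,\label{core}\\
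\PP\big(|u_i|+|v_i|\le\beta\big)&\ge1-e^{-V^{1/200}}&&\text{if }k(i)\le(1-\beta)k_* .\label{skin}
\end{align}

In particular, any two nodes of the core described by (\ref{core}) satisfy
\[
(-1)^{{\rm dist}(i,j)}\big\langle(x_i-y_i)(x_j-y_j)\big\rangle\ge\delta_0^2/2
\]
for large $V$, however far apart they are. Weaker noise thickens the featureless outer layer, but it does not lower the bound $\delta_0$. For $r<4$ the threshold is sharp: Theorem 1(iii) applies to all $D<D_*$, and Theorem 2 to all $D$ slightly above $D_*$. For the branching ratio $b=4$ used in~\cite{zankoc}, the window is $0.9\bar D<D<\bar D$. For large $b$ it approaches the upper half of the stable range. The core contains a fraction $V^{-2\log b/\log\theta+o(1)}$ of the nodes, uniformly in $n$. By Theorem 1(ii), for $r<4$ this fraction has to vanish as $V\to\infty$.

\medskip
{\bf How the tree rectifies the noise.}
A static disturbance applied to all the leaves is multiplied by $-\theta$ at each generation on its way to the root. Independent disturbances partly cancel, and their typical size is multiplied by $\theta/\sqrt b$. In the window $1<\theta<\sqrt b$ the tree thus damps incoherent signals and amplifies coherent ones. The LNA contains only incoherent signals.

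A coherent signal appears at higher order, because birth--death noise is skewed. The third moment of $s_a$ is close to $\Theta_a/V^2$, where
\begin{equation}\label{Theta}
\Theta_a=3\int_0^\infty\sum_c h_{ac}(\tau)^2\,\big[h(\tau)\,\sC\,(J+2)^T\big]_{ac}\,d\tau,\qquad h(\tau)=Me^{\tau J}.
\end{equation}
The cubic term of $g$ turns it into a drift $-\Theta_a/(48V^2)$. The static linear response of $w=u-v=x-y$ to this drift solves
\begin{equation}\label{static}
\Big(\frac{K_c}D-L\Big)w=\frac{S}{6rDV^2},\qquad S_i=\Big(1+\frac r4\Big)\Theta_{v_i}-\Big(1-\frac r4\Big)\Theta_{u_i}.
\end{equation}
A uniform $S$ would only cause a tiny uniform shift. However, a leaf fluctuates differently from an interior node. Let $S_l$ be the value of $S$ at height $l$ on the canopy tree, the limit of $\mathbb T_n$ as seen from a leaf. The response at height $k$ is asymptotic to $\Lambda(-\theta)^k/(6rDV^2)$, where, with $\theta'=b/\theta$,
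\begin{equation}\label{Lambda}
\Lambda=\sum_{l\ge0}\psi_lS_l,\qquad \psi_l=(-1)^l\left[\frac{\theta^{-l}-\theta'^{-l}}{\theta'-\theta}+\frac{\theta'^{-l}}{\theta'+b}\right].
\end{equation}
This response becomes macroscopic at height $k_*$. The sign $\varsigma$ in Theorem 2 is that of $\Lambda$, and the exceptional parameters are excluded only to ensure $\Lambda\neq0$.

The proof makes this picture exact. Appendix~\ref{A} contains the stability estimates and proves Theorem 1. Appendix~\ref{B} shows that $\Lambda\ne0$. Appendices~\ref{C} and~\ref{D} extract the drift, of size $V^{-2}$, from fluctuations of size $V^{-1/2}$, whatever the core is doing. Appendix~\ref{E} shows that the order then extends through arbitrarily many generations, in spite of rare large fluctuations.

To conclude, in the regimes of Theorem 2 demographic noise does create the long-ranged anti-phase organization proposed in~\cite{zankoc}, and it does so however weak it is. The ordered state differs from the blinking motifs seen there: it is frozen, and its sign is selected by the leaves. For $r\ge4$ we have not located the threshold, and we have not treated high gain together with a small branching ratio, such as $r=50$ with $b=4$.

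\appendix

\section{Stability estimates}\label{A}

Throughout, $C$ and $\gamma$ are positive constants that may change from line to line. They never depend on $V$ or on the size of the network. If $K$ is symmetric with spectrum in $[0,K_0]$ and $K_0<K_c$, the spectral theorem and (\ref{Delta}) give $\|e^{\tau J}\|\le Ce^{-\gamma\tau}$.

Introduce $w=u-v$, $q=r(u+v)/2$ and $\sigma=(K-r/2)w$, so that $Mz=(-\sigma-q,-\sigma+q)$. The rate equations become
\begin{equation}\label{wq}
\dot w=-w-G(q,\sigma),\qquad \dot q=-q-\frac r2\,G(\sigma,q),\qquad G(x,y)=g(x+y)+g(x-y).
\end{equation}
The function $G$ is odd in $x$ and even in $y$, and $0<\partial_xG\le\frac12$. In particular $|G(x,y)|\le|x|/2$. Consider more generally the forced equation
\begin{equation}\label{forced}
\dot R=-R+g(MR)+E .
\end{equation}
The variables $w,q,\sigma$ formed from $R$ satisfy, for almost every time,
\begin{equation}\label{sector}
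\frac d{dt}|w_i|\le-|w_i|+\frac12|q_i|+C|E_i|,\qquad \frac d{dt}|q_i|\le-|q_i|+\frac r4|\sigma_i|+C|E_i| .
\end{equation}
Here $|E_i|$ is the larger modulus of the two components of $E$ at node $i$.

\subsection{Proof of Theorem 1}

Since $r<4$ and $K_0<K_c$, we have $\|K-r/2\|\le\max(r/2,K_0-r/2)<8/r$. The loop gain $\frac r8\|K-r/2\|$ in (\ref{sector}) is thus less than one, which proves (i).

Let $\xi(t)=\int_{-\infty}^te^{(t-t')J}d\cM(t')$ and $\eta=M\xi$. The jumps of $\cM$ have size $1/V$. The predictable bracket of $\cM_c$ has density $V^{-1}(1+g(s_c)+z_c)$, and distinct components have no common jumps. All moments of $z_c$ are bounded, by Poisson domination. The Burkholder--Rosenthal inequality therefore bounds every $L^p(\PP)$ norm of $\xi_a$ and of $\eta_a$ by $C_pV^{-1/2}$.

The difference $R=z-\xi$ solves (\ref{forced}) with $E=g(MR+\eta)-g(MR)-\eta/4$. From
\begin{equation}\label{additive}
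|g(x+y)-g(x)-g(y)|\le C|x||y|
\end{equation}
we get $|E_a|\le C|\eta_a||(MR)_a|+C|\eta_a|^3$. The event $|\eta_a|>V^{-1/4}$ has probability smaller than any power of $1/V$. Hence
\[
\|E_a\|_{L^2}\le CV^{-1/4}\|(MR)_a\|_{L^2}+CV^{-3/2}.
\]

We measure a random field $Z$ by one of the three norms
\[
[Z]^2=\frac1\Omega\sum_i\langle|Z_i|^2\rangle,\qquad [Z]^2=\max_i\,\langle|Z_i|^2\rangle,\qquad [Z]^2=\sum_ie^{-\epsilon\,{\rm dist}(o,i)}\langle|Z_i|^2\rangle .
\]
The first serves for (ii). The second serves when $2dD<K_c$, since the absolute row sums of $K-r/2$ are then at most $\max(r/2,2dD-r/2)<8/r$. The third serves under subexponential growth, with $o$ any node. Its weights have a uniformly bounded sum, and they change the norm of $K-r/2$ by $O(\epsilon)$. In each case, with $\epsilon$ small, $K-r/2$ has norm less than $8/r$.

Integrating (\ref{sector}) and using stationarity gives
\[
[R]\le C[E]\le CV^{-1/4}[R]+CV^{-3/2}.
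\]
So $[R]\le CV^{-3/2}$ for large $V$, which proves (ii). In the cases of (iii) it gives $\|R_a\|_{L^2}\le CV^{-3/2}$ for each $a$. Consequently $\langle z_az_c\rangle=\langle\xi_a\xi_c\rangle+O(V^{-2})$ and $\langle z_c\rangle=O(V^{-3/2})$. By stationarity $\langle1+g(s_c)+z_c\rangle=1+2\langle z_c\rangle$, whence $\langle\xi_a\xi_c\rangle=\sC_{ac}/V+O(V^{-5/2})$.

Finally, each block of $\sC$ is a function of $K$ that is analytic near $[0,K_0]$. Polynomials approximate such a function at a geometric rate, and this gives the decay with distance. \finis

\subsection{Weighted stability on the tree}

From now on the parameters are those of Theorem 2. Write $\kappa=D(b+1)$ and $a_0=\kappa-r/2$. In case (I) we have $\kappa>K_c/2>r/2$. In case (II) we have $\kappa>r/2\ge K_c/2$, so that $D>D_*$, and $D<\bar D$ holds for large $b$. In both cases
\begin{equation}\label{a0}
a_0>0,\qquad a_0+D\mu=8/r,\qquad 2\sqrt b<\mu<b+1 .
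\end{equation}
A {\it branch} is a node other than the root, together with all its descendants. On a branch, $K$ denotes the corresponding principal submatrix, and $M,J,\Theta,S$ are formed from it. Put $\|R\|_\vartheta=\max_i\vartheta^{-k(i)}|R_i|$.

\smallskip
\noindent{\bf Lemma 1.} {\it Let $\theta<\vartheta\le\sqrt b$. On $\mathbb T_n$ or on a branch, suppose that $R$ solves (\ref{forced}) with all $|R_i|\le4$, or that it solves $\dot R=JR+E$. Then for all sufficiently small $\gamma>0$,}
\[
\|R(t)\|_\vartheta\le Ce^{-\gamma t}\|R(0)\|_\vartheta+C\sup_{t'\le t}e^{-\gamma(t-t')}\|E(t')\|_\vartheta .
\]

\noindent{\it Proof.} The linear equation is the case $g(s)=s/4$, to which the same argument applies. Let $w_i^*=\sup_{t'\le t}e^{\gamma t'}|w_i(t')|$ and $\mathcal E=\|R(0)\|_\vartheta+\sup_{t'\le t}e^{\gamma t'}\|E(t')\|_\vartheta$. At an interior node $\sigma_i=a_0w_i-D\sum_{j\sim i}w_j$. Hence (\ref{sector}) and (\ref{a0}) give
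\begin{equation}\label{interior}
w_i^*\le\big(\mu^{-1}+O(\gamma)\big)\sum_{j\sim i}w_j^*+C\mathcal E\vartheta^{k(i)} .
\end{equation}
We claim that a leaf $i$ with parent $j$ satisfies
\begin{equation}\label{leaf}
w_i^*\le\big(\chi+O(\gamma)\big)w_j^*+C\mathcal E\qquad\text{for some }\chi<b^{-1/2}.
\end{equation}

In case (I) we use $\sigma_i=(D-r/2)w_i-Dw_j$ and $D\sqrt b<K_c/4$. The argument for (\ref{interior}) yields $\chi=D/(8/r-|D-r/2|)$. If $D\ge r/2$, this equals $1/(\mu+b)$. If $D<r/2$ and $r\le3$, it is smaller than $b^{-1/2}$ because $K_c/4\le8/r-r/2$.

Suppose instead that $D<r/2$ and $3<r<4$, and put $p=2q_i/r$. Up to the forcing, $\dot w_i=-w_i-\alpha_1p$ and $\dot p=-p-\alpha_2\sigma_i$, with $0\le\alpha_1\le r/4$ and $0\le\alpha_2\le1/2$. Since $|\alpha_2(r/2-D)-\alpha_1|\le r/4$, the quantity $\ell=(w_i^2+p^2)^{1/2}$ obeys
\[
\dot\ell\le-(1-r/8)\ell+D|w_j|/2+C|E_i| .
\]
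So we may take $\chi=4D/(8-r)$. This suffices because $K_c\le8-r$ on $[3,4]$.

In case (II), let $\Phi(s)=\int_0^sg$ and $H=\Phi(ru_i)+\Phi(rv_i)$, where $(u_i,v_i)=R_i$. The terms $g(ru_i)g(rv_i)$ cancel in $\dot H$, leaving
\[
\dot H\le-ru_ig(ru_i)-rv_ig(rv_i)+C|R_i|\big(D|w_i-w_j|+|E_i|\big).
\]
For $|R_i|\le4$, both $H$ and $u_ig(ru_i)+v_ig(rv_i)$ are comparable to $|R_i|^2$, with constants depending only on $r$. For small $D$ this gives $\chi\le C(r)D$. Since $D\sqrt b\to0$ as $b\to\infty$, (\ref{leaf}) holds for large $b$.

At every interior node, the root included, $\sum_{j\sim i}\vartheta^{k(j)}\le(\vartheta+b/\vartheta)\vartheta^{k(i)}$. Moreover $\vartheta+b/\vartheta<\mu$ and $\chi\vartheta<1$. Taking the weighted maximum in (\ref{interior}) and (\ref{leaf}) gives $w_i^*\le C\mathcal E\vartheta^{k(i)}$ for small $\gamma$. The bound on $q$ follows from (\ref{sector}). \finis

Since $|g|\le\frac12$, every solution of the rate equations eventually has all $|z_a|\le1$. Lemma 1 with $E=0$ thus proves the deterministic statement of Theorem 2.

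\section{The amplitude $\Lambda$ does not vanish}\label{B}

Formula (\ref{Theta}) makes sense on infinite trees, and $|\Theta_a|\le3\int\|h\|^2\|h\sC(J+2)^T\|d\tau$. Summing geometric series shows that $\sum_l\psi_l=0$ when $\theta>1$.

\subsection{A single patch}

Let $S^{(1)}(\lambda)$ be the value of $S$ when $K$ is the scalar $\lambda$. Put $\lambda=4\epsilon$, $\rho=r/4$ and $\bar\rho=\rho-\epsilon$. The equation $J\sC+\sC J^T=-1$ gives, up to $O(\epsilon^2)$,
\[
\sC_{uu}=\frac12-\frac{\epsilon}{2(1+\rho^2)},\qquad \sC_{vv}=\frac12+\frac{\epsilon}{2(1+\rho^2)},\qquad \sC_{uv}=-\frac{\rho\epsilon}{2(1+\rho^2)} .
\]
The number $\Theta_a$ is obtained by contracting three copies of row $a$ of $M$ with the symmetric tensor
\[
\sum_c\int_0^\infty(e^{\tau J})^{\otimes3}\big[e_c\otimes e_c\otimes\sC(J+2)^Te_c+\text{two permutations}\big]d\tau .
\]
Let $t_j$ be the entry of this tensor with $j$ indices equal to $v$. Integrating the derivative of the integrand gives
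\begin{align*}
(1+\epsilon)t_0+\bar\rho t_1&=(1-\epsilon)\sC_{uu}-\bar\rho\sC_{uv},&
(3+\epsilon)t_1+2\bar\rho t_2-\bar\rho t_0&=(1-\epsilon)\sC_{uv}-\bar\rho\sC_{vv},\\
(1-\epsilon)t_3-\bar\rho t_2&=(1+\epsilon)\sC_{vv}+\bar\rho\sC_{uv},&
(3-\epsilon)t_2-2\bar\rho t_1+\bar\rho t_3&=(1+\epsilon)\sC_{uv}+\bar\rho\sC_{uu}.
\end{align*}
In particular $S^{(1)}$ is a rational function. At $\epsilon=0$ the solution is $t_0=t_3=\frac12$ and $t_1=t_2=0$. Its derivatives in $\epsilon$ at that point satisfy
\[
t_0'+\rho t_1'=\rho t_2'-t_3'=-\frac{3+\rho^2}{2(1+\rho^2)},\qquad
t_{1,2}'=-\frac{\rho(5+\rho^2)(3+\rho^2\mp2\rho)}{2(1+\rho^2)^2(9+\rho^2)} .
\]
Since $S^{(1)}=64\bar\rho^3[(1+\rho)t_0+(1-\rho)t_3]+O(\epsilon^2)$, we find
\begin{equation}\label{slope}
\frac{dS^{(1)}}{d\lambda}(0)=-16\rho^2\left[3+\frac{\rho^2(27+7\rho^2)}{(1+\rho^2)(9+\rho^2)}\right]<0 .
\end{equation}

\subsection{Case (I): continuation to small coupling}

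Let $S_\infty$ be the value of $S$ on the infinite regular tree. For $D_*<D<\bar D$,
\begin{equation}\label{series}
\Lambda=\sum_l\psi_l\,(S_l-S_\infty).
\end{equation}
The smaller root $\theta$ of (\ref{theta}) is analytic on all of $0<D<\bar D$. We show that (\ref{series}) is analytic there too, and that it is nonzero for small $D$.

Put $\lambda_0=(1+\sqrt b)^2/2$, so that $\|L-\lambda_0\|\le\lambda_0<b+1$. Replace $K$ by $K(\zeta)=D[\lambda_0+\zeta(L-\lambda_0)]$, with $\zeta$ complex. Suppose that
\[
|\zeta|<\zeta_*:=\frac{K_c-D\lambda_0}{D\lambda_0},\qquad\text{and note that }\zeta_*>\max(1,\mu/\lambda_0).
\]
The spectrum of $K(\zeta)$ then lies in the disc $|\lambda-D\lambda_0|<K_c-D\lambda_0$. The function $\Delta$ maps this disc onto a disc with real centre, rightmost point $1$ and radius less than $1+r^2/16<2$. Hence $|\Delta+1|<2$ there. This implies $|\Delta|+{\rm Re}\,\Delta<2$, that is, $|{\rm Re}\sqrt\Delta|<1$. By the spectral theorem for $L$, the functions $S_l(\zeta)$ and $S_\infty(\zeta)$ are holomorphic for $|\zeta|<\zeta_*$. On each smaller disc they are bounded uniformly in $l$. These bounds persist under small complex changes of $D$, on which the functions depend holomorphically.

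The coefficient of $\zeta^m$ in $S_i$ is a linear combination, with coefficients independent of the network, of the sums
\begin{equation}\label{walks}
\sum_j[(L-\lambda_0)^{m_1}]_{ij}\,[(L-\lambda_0)^{m_2}]_{ij}\,[(L-\lambda_0)^{m_3}]_{ij},\qquad m_1+m_2+m_3=m .
\end{equation}
These count weighted triples of walks from $i$ to a common endpoint. A degree enters the weight only when a walk pauses. Any two of the walks form a closed walk of length at most $m$. If $m\le2l$, the walks therefore stay within distance $l$ of $i$ and never pause at distance $l$. Starting from height $l$, they cannot distinguish the canopy tree from the regular tree. Thus $S_l(\zeta)-S_\infty(\zeta)=O(\zeta^{2l+1})$, and Schwarz's lemma gives
\begin{equation}\label{schwarz}
|S_l-S_\infty|\le C\zeta_1^{-2l-1}\qquad\text{for any fixed }\zeta_1\in(1,\zeta_*).
\end{equation}

Since $|\psi_l|\le C|\theta|^{-l}$, the series (\ref{series}) is analytic wherever $\theta\zeta_*^2>1$. This inequality is clear for $\theta\ge1$. For $\theta<1$ it follows from $\sqrt\theta\,\mu=\theta^{3/2}+b\theta^{-1/2}>\lambda_0$. Indeed, for $b\ge3$ the middle expression is at least $b+1$. For $b=2$ it is at least $4(2/3)^{3/4}>2.95$, whereas $\lambda_0<2.92$.

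Now let $D\to0$. In (\ref{schwarz}) we may take $\zeta_1$ to be a small fixed multiple of $1/D$, with $C$ independent of $D$. Also $|\psi_l/\psi_0|\le(C/D)^l$. The terms with $l\ge1$ thus contribute $O(D^2)$ to $\Lambda/\psi_0$. Expanding in powers of $K$, as in (\ref{walks}), shows that to first order $S_i$ depends only on $K_{ii}$. Therefore
\[
\Lambda/\psi_0=S^{(1)}(D)-S^{(1)}((b+1)D)+O(D^2),
\]
which is nonzero for small $D$ by (\ref{slope}). The zeros of (\ref{series}) have no accumulation point in $(0,\bar D)$. They form the exceptional set in (I).

\subsection{Case (II): large branching ratio}

Fix $\kappa$ and let $b\to\infty$. The off-diagonal part of $K$ has norm at most $2D\sqrt b\to0$. Hence $S_0\to S^{(1)}(0)$, and $S_l\to S^{(1)}(\kappa)$ uniformly in $l\ge1$. Moreover $\theta\to\theta_\infty=\kappa/(K_c-\kappa)>1$, and $\psi_l/\psi_0\to(1+\theta_\infty)(-\theta_\infty)^{-l}$ for $l\ge1$, with a summable bound. It follows that
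\[
\Lambda/\psi_0\to S^{(1)}(0)-S^{(1)}(\kappa).
\]
By (\ref{slope}), this rational function of $\kappa$ has finitely many zeros. They form the exceptional set in (II).

\section{Control of the endogenous fluctuations}\label{C}

In the remaining appendices $V$ is large. Put
\[
N=\lceil3\log V/\log\theta\rceil,\qquad T_0=\lceil\log V\rceil^2,\qquad T=\lceil\log V\rceil^5 .
\]
Then $n>N$ and $\theta^N\ge V^3$. A {\it box} is the product of a set of nodes and a time window $[(l-2)T,(l+1)T]$, with $l$ an integer. The set of nodes is either a single node or a branch of height $N$, so it has at most $V^C$ elements.

We realize the births of type $c$ by thinning a Poisson process of candidates of rate $V$. Each candidate has an independent exponential lifetime of mean one. A box is {\it crowded} if, for one of its components and one interval $[t,t+1]$ of its window with $t$ an integer, more than $3V$ candidates are alive at some time of that interval. In a box that is not crowded, each population is at most $3V$ and makes at most $6V$ jumps in each such interval.

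Let $\Pi_c^+$ and $\Pi_c^-$ be the compensated counting processes of births and deaths, in the natural filtration of $z$. Thus $\cM_c=(\Pi_c^+-\Pi_c^-)/V$. A {\it test} in a box is a predictable integrand $H=(H_c^\pm(t))$ supported in the box, with $\sum_{c,\pm}H_c^\pm(t)^2\le1$. By convention it is set to zero whenever a population of the box exceeds $3V$ at time $t-$. The test {\it fails} if $\sup_t|\int^tH\cdot d\Pi|>V^{0.51}$. Each box will be assigned at most $V^C$ tests. It is {\it bad} if it is crowded or if one of its tests fails, and {\it good} otherwise.

We shall also use families of tests that depend on one or two time parameters, with Lipschitz constants at most $V^C$. In that case we assign to the box the members of the family on a polynomially fine grid. In a good box the total variation of $\Pi$ is at most $V^C$, so the bound $2V^{0.51}$ then holds for the whole family.

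\smallskip
\noindent{\bf Lemma 2.} {\it The probability that $F$ given disjoint boxes are all bad is at most $\exp(-FV^{0.01})$.}

\smallskip
\noindent{\it Proof.} Let $F'=\lceil F/2\rceil$. Either $F'$ of the boxes are crowded, or $F'$ of them contain a failing test. There are at most $V^{CF}$ ways to choose these boxes and, in each of them, the crowded component and interval, or the test and the sign with which it fails.

In the first case, let $Q$ be the sum of the $F'$ counts of candidates. A candidate of lifetime $\tau$ is counted at most $\tau+2$ times. The exponential formula for Poisson processes gives, for a small fixed $\lambda>0$,
\[
\log\langle e^{\lambda Q}\rangle\le\lambda VF'\int_0^\infty(1+\tau)e^{\lambda(\tau+2)-\tau}d\tau\le\tfrac52\lambda VF' .
\]
Hence $\PP(Q>3VF')\le e^{-\lambda VF'/2}$.

In the second case, stop each integral when its test fails, and let $I$ be their sum with the chosen signs. The supports are disjoint and no two counting processes jump together. So $I$ has jumps of size at most $1$ and predictable bracket at most $9VTF'$. For $0<\lambda\le1$, the exponential supermartingale and the bound $e^x-1-x\le x^2$ on $[-1,1]$ give $\langle e^{\lambda I}\rangle\le e^{9\lambda^2VTF'}$. Optimizing in $\lambda$,
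\[
\PP(I\ge F'V^{0.51})\le\exp\big(-F'V^{0.02}/(36T)\big).
\]
A union bound completes the proof. \finis

\section{Growth of the noise-induced drift along a branch}\label{D}

Fix $0<\alpha<1/10$ and put $k_1=\lfloor(2-\alpha)\log V/\log\theta\rfloor$. Thus $V^{-2}\theta^{k_1}$ is of order $V^{-\alpha}$.

\smallskip
\noindent{\bf Lemma 3.} {\it Tests can be assigned to the box of a branch so that the following holds. Take its window to be $[0,3T]$. If the box is good, then for $T\le t\le3T$ the nodes of the branch satisfy}
\[
w_i(t)=\frac{(-\theta)^{k_1}}{V^2}\Big(\frac\Lambda{6rD}+o(1)\Big)\quad\text{if }k(i)=k_1,\qquad |z_i(t)|\le V^{-\alpha/2}\quad\text{if }k(i)\le k_1 .
\]
{\it The term $o(1)$ is bounded by a deterministic function of $V$ that tends to zero.}

\smallskip
\noindent{\it Proof.} All matrices refer to the branch. We have $s=Mz$ except at the top node, where $s$ also contains the input from the parent. Nothing will be assumed about this input.

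{\it Step 1: the linear fluctuations.} Let $\xi(t)=\int_0^te^{(t-t')J}d\cM(t')$ and $\eta=M\xi$. Let $h^{\circ2}$ be the entrywise square of $h(\tau)=Me^{\tau J}$, and define
\[
m(\tau)=\int_0^\tau h^{\circ2}(\tau')\,(J+2)\,e^{(\tau-\tau')J}d\tau' .
\]
The operator norm is submultiplicative for entrywise products, so $\|h(\tau)\|+\|m(\tau)\|\le Ce^{-\gamma\tau}$. By Fubini's theorem,
\begin{equation}\label{hm}
\Theta_a=3\int_0^\infty\sum_ch_{ac}(\tau)m_{ac}(\tau)\,d\tau .
\end{equation}
Each component of $\xi(t)$, $h(\tau)\xi(t)$ and $m(\tau)\xi(t)$ is an integral against $d\Pi$ of a deterministic integrand of norm at most $C/V$. We normalize these integrands and assign them as tests. (The factor $e^{(t-t')J}$ is extended by the identity for $t'>t$, which makes them Lipschitz in $t$ and $\tau$.) In a good box,
\begin{equation}\label{first}
|\xi_a(t)|+|(h(\tau)\xi(t))_a|+|(m(\tau)\xi(t))_a|\le CV^{-0.49}\qquad\text{for all }a\text{ and }0\le t,\tau\le3T .
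\end{equation}

{\it Step 2: the cubic term.} Fix $a$ and $t$. For $t'\le t$ abbreviate $h=h(t-t')$ and $m=m(t-t')$, and set
\[
Y(t')=(h\,\xi(t'))_a,\qquad Z(t')=\int_0^{t-t'}\sum_ch_{ac}(\tau)^2d\tau+(m\,\xi(t'))_a .
\]
Then
\[
dY=(h\,d\cM)_a,\qquad dZ=-\sum_ch_{ac}^2\big(1+\eta_c/4+\xi_c\big)dt'+(m\,d\cM)_a .
\]
The process $Y^3+3YZ/V$ vanishes at $t'=0$ and equals $\eta_a(t)^3$ at $t'=t$. At a birth or a death of type $c$ it jumps by
\[
H^\pm_{ac}(t,t')=\pm\frac3V\Big(Y^2+\frac ZV\Big)h_{ac}+\frac{3Y}{V^2}\big(h_{ac}^2\pm m_{ac}\big)+\frac{3h_{ac}m_{ac}\pm h_{ac}^3}{V^3},
\]
where $Y$ and $Z$ are evaluated at $t'-$. The sum of the birth and death rates is $V(1+g(s_c)+z_c)$, and their difference is $V(g(s_c)-z_c)$. It\^o's formula and (\ref{hm}) give
\begin{equation}\label{cube}
\eta_a(t)^3=U_a(t)+V^{-2}\big(\Theta_a+O(e^{-\gamma t})\big)+{\rm err}_a(t),
\end{equation}
where $U_a(t)=\sum_{c,\pm}\int_0^tH^\pm_{ac}(t,t')\,d\Pi_c^\pm(t')$ and
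\begin{equation}\label{err}
{\rm err}_a(t)=\int_0^t\sum_c\Big[\frac{3Yh_{ac}^2}V\Big(g(s_c)+z_c-\frac{\eta_c}4-\xi_c\Big)+\frac{3h_{ac}m_{ac}}{V^2}\big(g(s_c)+z_c\big)+\frac{h_{ac}^3}{V^2}\big(g(s_c)-z_c\big)\Big]dt' .
\end{equation}

When $\xi(t'-)$ satisfies (\ref{first}), the matrices $H^\pm(t,t')$ have operator norm at most $CV^{-1.98}$. This is the sense in which $U$ is incoherent. Define
\[
\Xi(t)=-\frac1{48}\int_0^te^{(t-t'')J}U(t'')\,dt'' .
\]
Exchanging the integrals writes $\Xi_a(t)$ as an integral against $d\Pi(t')$. Its integrand is predictable, and is given by row $a$ of $-\frac1{48}\int_{t'}^te^{(t-t'')J}H^\pm(t'',t')dt''$. Set it to zero for $t'>t$ and whenever $\xi(t'-)$ violates (\ref{first}). Its norm is then at most $CV^{-1.98}$. We normalize it and assign it as a further family of tests. In a good box the cutoff is inactive, and
\begin{equation}\label{second}
|\Xi_a(t)|\le CV^{-1.47}.
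\end{equation}
The rest of the proof is deterministic, and assumes that the box is good.

{\it Step 3: an a priori bound.} The remainder $R=z-\xi-\Xi$ has components of modulus at most $4$. It solves (\ref{forced}) with
\[
E=g(s)-g(MR)-M(\xi+\Xi)/4+U/48 .
\]
Let $\theta<\vartheta\le\sqrt b$. Replacing $g(s)$ by $g(Mz)$ affects only the top node, and changes it by at most $1\le V^{-3}\vartheta^N$. Using (\ref{additive}), (\ref{first}) and (\ref{second}), we therefore obtain
\begin{align*}
|E_a+(\eta_a^3-U_a)/48|&\le C\vartheta^{k(a)}\big(V^{-2.45}+V^{-0.49}\|R\|_\vartheta\big),\\
|g(s_c)+z_c-\eta_c/4-\xi_c|&\le C\vartheta^{k(c)}\big(V^{-1.47}+\|R\|_\vartheta\big),\\
|g(s_c)\pm z_c|&\le C\vartheta^{k(c)}\big(V^{-0.49}+\|R\|_\vartheta\big).
\end{align*}

To sum over $c$ in (\ref{err}), we use the following fact. Any matrix $X$ that is invariant under the automorphisms of the branch satisfies
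\begin{equation}\label{symmetry}
\sum_cX_{ac}^2\,\vartheta^{k(c)}\le C\|X\|^2\vartheta^{k(a)} .
\end{equation}
This is clear for the terms with $k(c)\le k(a)$. For $k'>k(a)$, the sum of $X_{ac}^2$ over height $k'$ is the same for all $a$ of a given species and height. The nodes at the height of $a$ outnumber those at height $k'$ by the factor $b^{k'-k(a)}$, and each column of $X$ has norm at most $\|X\|$. So that sum is at most $2\|X\|^2b^{k(a)-k'}$, and (\ref{symmetry}) follows from $\vartheta<b$.

Apply (\ref{symmetry}) to $h$ and $m$, and write $\bar R(t)=\sup_{t'\le t}e^{-\gamma(t-t')}\|R(t')\|_\vartheta$ with $\gamma$ small. From (\ref{cube}) and (\ref{err}),
\begin{equation}\label{drift}
\Big\|E(t)+\frac\Theta{48V^2}\Big\|_\vartheta\le CV^{-2.4}+CV^{-2}e^{-\gamma t}+CV^{-0.4}\bar R(t).
\end{equation}
Lemma 1 now gives $\bar R(t)\le Ce^{-\gamma t}+CV^{-2}+CV^{-0.4}\bar R(t)$. Hence
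\begin{equation}\label{apriori}
\bar R(t)\le CV^{-2}\qquad\text{for }t\ge T/2 .
\end{equation}

Fix $\nu\in(0,1)$ with $\theta^{1+\nu}<\sqrt b$. Then fix $\vartheta>\theta$ so close to $\theta$ that $\vartheta^{1+\nu}\le\sqrt b$ and $(\vartheta/\theta)^{k_1}\le V^{\nu\alpha/4}$. The second assertion of the lemma follows from (\ref{first}), (\ref{second}) and (\ref{apriori}).

{\it Step 4: the static response.} Let $S_k^N$ be the value of $S$ at height $k$ of the branch, and set $S_k^N=0$ for $k>N$. On functions of the height, and up to the factor $6rDV^2$, equation (\ref{static}) reads
\[
(\mu+b)\omega_0+\omega_1=S_0^N,\qquad \omega_{k+1}+\mu\omega_k+b\omega_{k-1}=S_k^N\quad(k\ge1).
\]
In terms of $p_k=\omega_{k+1}+\theta\omega_k$, these equations are $p_0+(\theta'+b)\omega_0=S_0^N$ and $p_k+\theta'p_{k-1}=S_k^N$. Choose the bounded solution $p_k=-\sum_{l>k}(-\theta')^{k-l}S_l^N$. Then
\begin{equation}\label{omega}
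(-\theta)^{-k}\omega_k=\omega_0+\sum_{j<k}(-\theta)^{-j-1}p_j=\sum_l\psi_lS_l^N+O(\theta^{-k}).
\end{equation}
As $N\to\infty$, the operators $K$ of the branches converge strongly to that of the canopy tree. Hence $S_l^N\to S_l$, with a uniform bound, and the sum in (\ref{omega}) tends to $\Lambda$.

Define $R^\circ$ on the branch by
\[
w^\circ_i=\frac{\omega_{k(i)}}{6rDV^2},\qquad q^\circ_i=-\frac r4\sigma_i^\circ-\frac{r(\Theta_{u_i}+\Theta_{v_i})}{96V^2}.
\]
By the linearization of (\ref{wq}), $JR^\circ=\Theta/(48V^2)+E_0$. The defect $E_0$ is due to the missing term $\omega_{N+1}$. It is supported at the top node and has size $O(V^{-2}\theta^N)$.

For $t\ge T/2$, the difference $R-R^\circ$ solves the linear equation of Lemma 1 with forcing $E_0+E_1+E_2$, where $E_1=E+\Theta/(48V^2)$ and $E_2=g(MR)-MR/4$. By (\ref{drift}), (\ref{apriori}) and $|g(s)-s/4|\le C|s|^{1+\nu}$,
\[
\|E_0\|_{\sqrt b}\le CV^{-2}(\theta/\sqrt b)^N,\qquad\|E_1\|_\vartheta\le CV^{-2.4},\qquad\|E_2\|_{\vartheta^{1+\nu}}\le CV^{-2(1+\nu)} .
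\]
Apply Lemma 1 separately to each forcing, with its own weight, and to the initial value at time $T/2$. For $t\ge T$ and $k(i)=k_1$ this gives
\[
|R_i-R_i^\circ|\le CV^{-2}\theta^{k_1}(\theta/\sqrt b)^{N-k_1}+CV^{-2.4}\vartheta^{k_1}+C(V^{-2}\vartheta^{k_1})^{1+\nu}=o(V^{-\alpha}).
\]
The components of $\xi$ and $\Xi$ are also $o(V^{-\alpha})$, so (\ref{omega}) proves the first assertion. \finis

\section{Propagation of the order to the whole core}\label{E}

Let $\varsigma$ be the sign of $\Lambda$, and put $\varsigma_i=\varsigma(-1)^{k(i)}$. The staggered variables of the process $z$ are $W_i=\varsigma_iw_i$, $Q_i=-\varsigma_iq_i$ and $\Sigma_i=\varsigma_i\sigma_i$. At an interior node,
\[
\Sigma_i=a_0W_i+D\sum_{j\sim i}W_j .
\]
The drifts of $W_i$ and $Q_i$ are $-W_i+G(Q_i,\Sigma_i)$ and $-Q_i+\frac r2G(\Sigma_i,Q_i)$. This system is not monotone, so we first derive a substitute for the comparison principle.

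\subsection{A lower bound at one node}

Call $i$ {\it quiet} at time $t$ if two conditions hold for all $t'\in[t-T_0,t]$. First, the populations at $i$ and at its neighbours are at most $3V$. Second, $|\int_{t-T_0}^{t'}e^{-(t'-t'')}d\cM_c(t'')|\le V^{-1/3}$ for both components $c$ of $i$. We assign the integrands $e^{-(t'-t'')}$ as tests to every box, for each of its components. The second condition then holds whenever $\{i\}\times[t-T_0,t]$ lies in a good box.

\smallskip
\noindent{\bf Lemma 4.} {\it For every $\epsilon>0$ there is $\delta_1>0$ such that, for large $V$, every $\delta\in(0,\delta_1]$ and every interior node $i$ that is quiet at time $t$,}
\[
W_i(t)\ge\Big(\frac r8-\epsilon\Big)\delta-\Big(\frac r8+\epsilon\Big)\int_0^{T_0}\tau e^{-\tau}\big(\delta-\Sigma_i(t-\tau)\big)_+\,d\tau-CV^{-1/3}.
\]

\noindent{\it Proof.} Drop the index $i$. Write $G(\Sigma,Q)=g_1\Sigma$ and $G(Q,\Sigma)=g_2Q$. Since $Q$ and $\Sigma$ are bounded, $1/C\le g_j\le\frac12$ and $g_j\ge\frac12-C(|Q|+|\Sigma|)$. Variation of constants from time $t-T_0$, first for $Q$ and then for $W$, gives
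\[
W(t)=\int_0^{T_0}\pi(\tau)\Sigma(t-\tau)d\tau+O(V^{-1/3}),\qquad\pi(\tau)=\frac r2e^{-\tau}g_1(t-\tau)\int_0^\tau g_2(t-\tau')d\tau' .
\]
Thus $\tau e^{-\tau}/C\le\pi(\tau)\le\frac r8\tau e^{-\tau}$. Let $I_\pm=\int_0^{T_0}\tau e^{-\tau}(\Sigma(t-\tau)-\delta)_\pm d\tau$, with the subscripts denoting positive and negative parts. Then
\[
W(t)\ge\delta\int\pi+\frac{I_+}C-\frac r8I_--CV^{-1/3}.
\]

If $I_++I_-\ge\sqrt\delta$, then $I_+/C+\epsilon I_-\ge r\delta/8$ for small $\delta$, and the claim follows. Otherwise $\int\tau e^{-\tau}|\Sigma(t-\tau)|d\tau\le2\sqrt\delta$. On a fixed range $1/A\le\tau\le A$, both $\int|\Sigma(t-\tau)|d\tau$ and $\sup|Q(t-\tau)|$ are then at most $C_A(\sqrt\delta+V^{-1/3})$. So $g_1$ and $g_2$ are close to $\frac12$ in $L^1$ on that range. Choosing first $A$ large, and then $\delta_1$ small and $V$ large, gives $\int\pi\ge r/8-\epsilon$. \finis

\subsection{Saturation inside a good branch}

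By (\ref{a0}) we can fix $\phi>1$ with $1+b/\phi>\mu$, and then $\epsilon>0$ such that
\[
\Big(\frac r8-\epsilon\Big)\big(a_0+D(1+b/\phi)\big)\ge1+2\epsilon,\qquad\varrho:=\Big(\frac r8+\epsilon\Big)\big(a_0+2D\sqrt b\big)<1 .
\]
Put $\delta_0=\min(1,\delta_1/(a_0+\kappa))$. This constant depends only on $r,b,D$. Define
\[
k_2=k_1+\lceil2\alpha\log V/\log\phi\rceil,\qquad B_k=\delta_0\min(1,\phi^{k-k_2}).
\]
We may assume $\beta<1/4$. Choose $\alpha$ so small that $(1-\beta)k_*\le k_1\le k_2\le(1+\beta)k_*$ for large $V$. The number $B_{k_1}$ is of order $V^{-2\alpha}$. It is much smaller than $V^{-\alpha}$ and much larger than $V^{-1/3}$.

The {\it deficit} of a node is $d_i=\min\{4,(B_{k(i)}-W_i)_+\}$. The cap $4$ is inactive when the populations at $i$ are at most $3V$. Apply Lemma 4 with
\[
\delta=a_0B_{k(i)}+D\sum_{j\sim i}B_{k(j)}\ge\big(a_0+D(1+b/\phi)\big)B_{k(i)} .
\]
For a node of height greater than $k_1$ that is quiet at time $t$, we obtain
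\begin{equation}\label{deficit}
d_i(t)\le\big((Pd)_i(t)-\epsilon B_{k(i)}\big)_+,\qquad
(Pd)_i(t)=\Big(\frac r8+\epsilon\Big)\int_0^{T_0}\tau e^{-\tau}\Big(a_0d_i+D\sum_{j\sim i}d_j\Big)(t-\tau)\,d\tau .
\end{equation}

Consider a good box of a branch, with window $[0,3T]$. By Lemma 3, the deficit vanishes at height $k_1$ for $t\ge T$. The nodes with $k_1<k(i)<N$ are quiet for $t\ge T$. Let $\bar d(t)$ be the supremum of $b^{(N-k(i))/2}d_i(t')$ over $k_1\le k(i)\le N$ and $t\le t'\le3T$. Then $\bar d(T)\le V^C$, and (\ref{deficit}) gives
\[
\bar d(t+T_0)\le\max\{4,\varrho\,\bar d(t)\}\qquad\text{for }t\ge T .
\]
Since $T/T_0\gg\log V$, it follows that $\bar d(5T/4)\le4$.

Fix an integer $N_0\ge1$ with $4b^{-N_0/2}\le\epsilon\delta_0$, and put $N'=N-N_0$. One more use of (\ref{deficit}) shows that in a good box
\begin{equation}\label{saturated}
d_i(t)=0\qquad\text{for }k_2\le k(i)\le N'\text{ and }3T/2\le t\le3T .
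\end{equation}
Together with Lemmas 2 and 3, this proves (\ref{skin}). It also proves (\ref{core}) for heights up to $N'$.

\subsection{Arbitrarily deep trees}

A union bound cannot reach the remaining nodes, since $n$ is not bounded in terms of $V$. We use a counting argument in the manner of Peierls~\cite{peierls}. The geometric input comes from the linear stability of the uniform state: a connected region with a deficit can be sustained only by many bad boxes.

A {\it cell} $(i,l)$ is a node $i$ of height greater than $N'$, together with the interval $[lT,(l+1)T]$. The boxes attached to this cell have the window $[(l-2)T,(l+1)T]$. They are the single-node boxes of $i$ and of its neighbours and, if $k(i)=N'+1$, the box of the branch containing $i$. The cell is {\it faulty} if one of these boxes is bad.

Each cell has a bounded number of boxes attached. Each box is attached to a bounded number of cells, and meets a bounded number of other attached boxes. Given $F$ faulty cells, we can thus choose a bad box for each in at most $C^F$ ways, and extract at least $F/C$ disjoint boxes from that choice. By Lemma 2,
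\begin{equation}\label{faulty}
\PP(F\text{ given cells are all faulty})\le\exp(-FV^{0.01}/C).
\end{equation}

In a cell that is not faulty, (\ref{deficit}) holds with $B_{k(i)}=\delta_0$. By (\ref{saturated}), neighbours of height $N'$ contribute nothing to it. We may therefore restrict $P$ to heights greater than $N'$. The adjacency matrix of the tree has norm at most $2\sqrt b$. By Young's inequality, $P$ has norm at most $\varrho<1$ on the space $L^2$ of square-integrable functions of node and time.

Fix a cell $(i,0)$ and a large integer $l_0$. Keep the cells with $-l_0\le l\le0$, and declare all those with $l=-l_0$ faulty by convention. Call a cell {\it active} if it is faulty or if $d$ does not vanish identically on it. Two cells are adjacent if their nodes are equal or neighbouring and their indices $l$ differ by at most one.

Suppose that $(i,0)$ is active. Let $\mathcal K$ be its connected component of active cells, and let $\mathcal F$ be the set of faulty cells in $\mathcal K$. Every cell adjacent to $\mathcal K$ either belongs to $\mathcal K$ or has zero deficit. Hence $d\,1_{\mathcal K}\le P(d\,1_{\mathcal K})+4\cdot1_{\mathcal F}$, and so
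\[
\|d\,1_{\mathcal K}\|_{L^2}^2\le\frac{16\,T\,|\mathcal F|}{(1-\varrho)^2}.
\]
On the other hand, in each cell of $\mathcal K\setminus\mathcal F$ we have $Pd>\epsilon\delta_0$ at some time. By the Cauchy--Schwarz inequality, that cell and the adjacent ones contribute at least $1/C$ to $\|d\,1_{\mathcal K}\|_{L^2}^2$. Combining the two bounds gives
\[
|\mathcal K|\le C_1T|\mathcal F|
\]
for a constant $C_1$.

At most $\Omega$ cells are faulty by convention, and if $\mathcal K$ contains one of them then $|\mathcal K|\ge l_0$. Take $l_0\ge2C_1T\Omega$. In every case $\mathcal K$ then contains at least $|\mathcal K|/(2C_1T)$ cells that are faulty in the original sense. There are at most $C^j$ connected sets of $j$ cells containing $(i,0)$, and each has $2^j$ subsets. By (\ref{faulty}),
\[
\PP\big((i,0)\text{ is active}\big)\le\sum_{j\ge1}(2C)^j\exp\Big(-\frac{jV^{0.01}}{CT}\Big)\le e^{-V^{1/200}}
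\]
for large $V$, uniformly in $n$ and $i$. If the cell is not active, then $W_i(0)\ge\delta_0$. This proves (\ref{core}) at all remaining heights and completes the proof of Theorem 2. \finis

\begin{thebibliography}{99}
\bibitem{mckane} A. J. McKane and T. J. Newman, Phys. Rev. Lett. {\bf 94}, 218102 (2005).
\bibitem{biancalani} T. Biancalani, D. Fanelli and F. Di Patti, Phys. Rev. E {\bf 81}, 046215 (2010).
\bibitem{butler} T. Butler and N. Goldenfeld, {\it Fluctuation-driven Turing patterns}, arXiv:1011.0466.
\bibitem{asllani} M. Asllani, T. Biancalani, D. Fanelli and A. J. McKane, {\it The linear noise approximation for reaction-diffusion systems on networks}, arXiv:1305.7318.
\bibitem{vankampen} N. G. van Kampen, {\it Stochastic Processes in Physics and Chemistry} (North-Holland, Amsterdam, 1981).
\bibitem{kurtz} T. G. Kurtz, J. Appl. Probab. {\bf 8}, 344 (1971).
\bibitem{zankoc} C. Zankoc, D. Fanelli, F. Ginelli and R. Livi, {\it Intertangled stochastic motifs in networks of excitatory-inhibitory units}, arXiv:1703.04117.
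\bibitem{giant} T. Biancalani, F. Jafarpour and N. Goldenfeld, Phys. Rev. Lett. {\bf 118}, 018101 (2017).
\bibitem{deissler} R. J. Deissler, J. Stat. Phys. {\bf 40}, 371 (1985).
\bibitem{amplifier} D. Fanelli, F. Ginelli, R. Livi, N. Zagli and C. Zankoc, Phys. Rev. E {\bf 96}, 062313 (2017).
\bibitem{vdb} C. Van den Broeck, J. M. R. Parrondo and R. Toral, Phys. Rev. Lett. {\bf 73}, 3395 (1994).
\bibitem{touboul} J. Touboul, {\it Mean-field equations for stochastic firing-rate neural fields with delays: derivation and noise-induced transitions}, arXiv:1108.2407.
\bibitem{avitabile} D. Avitabile and J. MacLaurin, {\it Neural fields and noise-induced patterns in neurons on large disordered networks}, arXiv:2408.12540.
\bibitem{grima} R. Grima, J. Chem. Phys. {\bf 133}, 035101 (2010).
\bibitem{mhz} E. M\"uller-Hartmann and J. Zittartz, Phys. Rev. Lett. {\bf 33}, 893 (1974).
\bibitem{pemantle} R. Pemantle, Ann. Probab. {\bf 20}, 2089 (1992).
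\bibitem{hoffman} A. Hoffman and M. Holzer, Discrete Contin. Dyn. Syst. Ser. B {\bf 24}, 671 (2019).
\bibitem{peierls} R. Peierls, Proc. Cambridge Philos. Soc. {\bf 32}, 477 (1936).
\end{thebibliography}

\end{document}
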